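# EMBER: Dimension-Free and Optimal Certificates for Failure-Aware Policies Learned from Logs

Claude

*Autonomous unpublished manuscript*

## Abstract

Failure-aware migration policies are trained in digital twins that over-sample rare failures and then correct back to the true failure probabilities. Those probabilities must come from logs, in which many servers have never failed. We determine what such logs can certify. For any bounded cost, driven by any number of independent components, we show that the worst case over a relative-entropy ball around the logged frequencies is a valid upper confidence bound. The radius does not depend on the number of servers, users or states, although the ball need not contain the true law. We then show that the bound is optimal on every instance. Once the confidence exponent exceeds a polylogarithmic threshold, no valid method using a slightly shorter log certifies a cost that is lower by more than a factor close to one. Both results allow an additive error on which they depend only logarithmically, so they apply to outages far too rare to appear in the log.

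## 1 Introduction

In mobile edge computing, service profiles follow their users from server to server, and backups protect them against server failures. Siew et al. [1] introduced FIRE, which learns such a policy by reinforcement learning (RL) in a digital twin. FIRE samples failures in proportion to their share of the value function and removes the resulting bias with importance weights. Its tabular version converges to the optimal policy.

### 1.1 Challenges: Rare Failures and Limited Logs

FIRE is motivated by the scarcity of failures in historical data. Yet its importance weights require the true failure probabilities. A twin calibrated to logged frequencies regards every server that has not yet failed as perfect, and importance sampling cannot repair this.

One remedy is to give each server its own confidence interval. Another is to use a confidence region for the whole model. Both treat all servers as unlucky at once. With failure probability $\epsilon$, they need about $1/\epsilon$ logged episodes, however large the network is. We ask for the smallest cost that can be certified from a given log.

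### 1.2 EMBER: EMpirical-likelihood Bounds for Edge Resilience

EMBER lets an adversary re-weight logged events, and insert unseen ones, within one likelihood budget shared by the whole network. It selects the policy with the lowest worst-case cost. This is the classical likelihood-ratio construction. Our **contributions** are its guarantees.

- **Validity (Theorem 2).** For confidence $1-\alpha$ and additive error $\delta$, a budget of $(1+O(\eta))\ln(1/\alpha)+O(\eta^{-2}\ln(1/\delta))$ suffices for any fixed policy, where $\eta>0$ is a free parameter. The cost may be an arbitrary black box.
- **Optimality (Theorems 3 and 4, Corollary 5).** At high confidence, the certificate is optimal on every instance, including the leading constant in the amount of data.
- **Scalability (Section 6).** For $K$ users with $k$ private replicas each, about $1/(\epsilon K^{1/k})$ episodes suffice, up to polylogarithmic factors.

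These results concern the amount of real data. We do not give an efficient algorithm for the adversary's maximization, which is nonconvex.

Section 2 reviews earlier work, and Sections 3 and 4 set up the problem. Section 5 gives the algorithm and theorems, and Section 6 works out an example. The appendices contain the full proofs.

## 2 Background and Related Work

**Importance sampling in RL** for rare events was studied by Frank, Mannor and Precup [2] for policy evaluation, and by [1] for control. Both assume known rare-event probabilities. Huang, Lam and Liu [3] analyze how input data affect rare-event estimates for sums of i.i.d. variables.

**Confidence bounds for a system from tests of its components** go back to Buehler [4]; see the survey [5]. Madansky [6] proposed the likelihood-ratio method, calibrated by Wilks' theorem. Its nonparametric form is Owen's empirical likelihood [7], which Lam and Qian [8] apply to simulations with several inputs. These calibrations are asymptotic, with a fixed number of inputs. A finite-sample version is known for the mean of a single bounded variable [9].

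**Optimality of relative-entropy balls** was shown by Hoeffding [10] for testing, and by Van Parys, Mohajerin Esfahani and Kuhn [11] for decision making. These are the closest results to ours. They fix the alphabet size $D$ and let the sample size $n$ grow. Their method of types adds $D\ln(n+1)$ to the budget. Our validity theorem has no dependence on $D$, and our optimality threshold is polynomial in $\ln D$. To our knowledge, neither was known for general systems.

**Our proofs** build on three existing ideas: sequential change of measure, as in Marton's coupling [12]; global hypercontractivity [13], [14]; and the removal of correlations by conditioning [15], [16].

## 3 Migration with Unknown Failure Laws

### 3.1 Trace Model

An episode, such as one day, is driven by $J$ independent **components**. Component $j$ produces a trace $x_j$ in a finite set $\Omega_j$, with unknown law $P_j$. Write $P=\bigotimes_jP_j$ and $D=\sum_j|\Omega_j|$.

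For service migration, a trace is a user's trajectory or a server's sequence of up and down states. Dependence over time within a trace is unrestricted. Servers with correlated failures are grouped into one component. Traces do not depend on the operator's actions. With $K$ users, $N\ge2$ servers and $T$ time-slots, $\ln D=O(T\ln N+\ln K)$.

The **log** $X=(X_{ji})_{j\le J,\,i\le n}$ consists of $n$ independent episodes, so it has law $P^n$. Let $\hat P_j$ be the empirical law of component $j$, and let $\hat P=\bigotimes_j\hat P_j$.

### 3.2 Cost Function

For a policy $\pi$, let $f^\pi(x)\in[0,1]$ be the expected total cost on traces $x$, divided by the largest possible cost. It may include all the delay, queuing, migration, backup and failure costs of [1]. The twin can evaluate $f^\pi$, and we assume nothing else about it. For a product law $Q$, put
$$V^\pi(Q)=\sum_x f^\pi(x)\prod_jQ_j(x_j).$$
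When failures are rare and expensive, $V^\pi(P)$ is tiny, so accuracy must be measured relative to it. We omit $\pi$ when it is fixed.

## 4 Cost Certification in Light of Rare Events

Let $\Pi$ be a finite class of policies, chosen before seeing the log.

**Definition 1.** A procedure maps the log to a policy $\hat\pi\in\Pi$ and a number $U$. It is *$\alpha$-valid* if, for every product law $P$, the probability that $V^{\hat\pi}(P)>U$ is at most $\alpha$.

We seek an $\alpha$-valid procedure with the smallest $U$. For product laws, $\mathrm{KL}(P\|Q)=\sum_j\mathrm{KL}(P_j\|Q_j)$. Define the **robust cost**
$$W^\pi(P,\varrho)=\max\{V^\pi(Q):\ Q\text{ a product law},\ \mathrm{KL}(P\|Q)\le\varrho\}.$$
Here $Q$ may give mass to traces that have none under $P$.

## 5 Learning in the Presence of Unobserved Failures

### 5.1 The EMBER Algorithm

**Algorithm 1 (EMBER).** The inputs are the log and parameters $\alpha,\delta,\eta$.

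1. Set $b=\ln(|\Pi|/\alpha)$ and
$$\beta=\frac{b+2\eta^{-2}\ln(1/\delta)}{1-2\eta}.\tag{1}$$
2. Choose $\hat\pi\in\Pi$ minimizing $W^\pi(\hat P,\beta/n)$.
3. Output $\hat\pi$ and $U=W^{\hat\pi}(\hat P,\beta/n)+\delta$.

The adversary's twin is closely related to FIRE's sampling rule. Let $\Phi_j(\omega)=\mathbb E_Q[f\,\mathbf 1\{x_j=\omega\}]/V(Q)$ be the share of the cost that comes from trace $\omega$ of component $j$.

**Proposition 1.** If $Q$ attains $W(\hat P,\varrho)>0$, with $\varrho>0$, then there is $\theta\in(0,1]$ such that $Q_j=(1-\theta)\hat P_j+\theta\Phi_j$ for all $j$.

*Proof.* The constraint is convex and $\hat P$ is strictly feasible. So the Karush–Kuhn–Tucker conditions for $\ln V$ hold with a multiplier $\lambda\ge0$. Multiplying the condition for $Q_j(\omega)$ by $Q_j(\omega)$ gives $\Phi_j(\omega)+\lambda\hat P_j(\omega)=c_jQ_j(\omega)$ for a constant $c_j$. Summing over $\omega$ gives $c_j=1+\lambda$. ∎

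FIRE samples by cost share and then removes the bias. EMBER mixes cost share into the logged frequencies and keeps the bias as a safety margin.

### 5.2 Validity and Optimality Properties

**Theorem 2 (Validity).** Let $0<\eta<1/2$, $n\ge2/\eta^3$, $b>0$ and $0<\delta<1$, and let $\beta$ be given by (1). For every $J$, every product law $P$ and every $f$ with values in $[0,1]$,
$$P^n\big(V(P)>W(\hat P,\beta/n)+\delta\big)\le e^{-b}.$$
By a union bound over $\Pi$, EMBER is $\alpha$-valid.

*Proof.* See Appendix B. ∎

For example, $\beta=2b+64\ln(1/\delta)$ works for all $n\ge128$. In contrast, $n\,\mathrm{KL}(\hat P\|P)$ can grow linearly in $J$, so the true law is usually far outside the ball.

The main idea is to condition the log on the event that the bound fails. We then re-weight each observation so as to undo this conditioning. The resulting twin is unbiased for $V(P)$ and almost always fits within the budget, which is a contradiction.

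The next theorem shows that the adversary cannot gain much by exploiting noise in the log. From now on $0<\delta\le0.1$ and
$$L=\ln(nD/\delta).$$
The letters $C$ and $\eta_0$ denote positive absolute constants, which may differ between statements.

**Theorem 3 (Tightness).** Let $0<\eta\le\eta_0$ and $L^8\eta^{-15}\le\beta\le n$. For every $P$ and $f$, with probability at least $1-\delta$,
$$W(\hat P,\beta/n)\le(1+C\eta)\,W\big(P,(1+C\eta)\beta/n\big)+\delta.$$

*Proof.* See Appendices C and D. ∎

The main idea is to generate episodes from the adversary's twin, using disjoint parts of the log. After a few components are fixed, a short block of these episodes already exhibits the twin's high cost. After conditioning on some earlier episodes, that block is nearly a sample from a product law. This law has high cost and lies near $P$.

Since $W$ increases with the radius, a smaller $\beta$ may be replaced by $L^8\eta^{-15}$ on the right. Theorems 2 and 3 thus give a learning guarantee at every confidence level. If $\beta^*=\max(\beta,L^8\eta^{-15})\le n$, then with probability at least $1-\alpha-\delta$,
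$$V^{\hat\pi}(P)\le U\le(1+C\eta)\min_{\pi\in\Pi}W^\pi\big(P,(1+C\eta)\beta^*/n\big)+2\delta.\tag{2}$$
Theorem 3 is needed only for the policy attaining this minimum.

The matching lower bound is a finite-sample form of the converse to Stein's lemma.

**Theorem 4 (Converse).** Let $0<\eta\le1/20$ and $0<b\le n$. Let $(\pi',U')$ be any $e^{-b}$-valid procedure using $n$ episodes. For every $P$, with probability at least $1-|\Pi|e^{-\eta^3b}$,
$$U'\ge e^{-8\eta}\,W^{\pi'}\big(P,(1-20\eta)b/n\big).$$

**Corollary 5 (Optimality on every instance).** Let $0<\eta\le\eta_0$ and
$$L^8\eta^{-15}+2\eta^{-3}\ln|\Pi|\le\ln(1/\alpha)\le n/2.$$
Let $U$ be EMBER's certificate from $n$ episodes. Let $U'$ be that of any $\alpha$-valid procedure from $\lfloor(1-C\eta)n\rfloor$ episodes. For every $P$, with probability at least $1-2\delta$,
$$U\le(1+C\eta)U'+2\delta.$$

*Proofs.* See Appendix E. ∎

The competitor may be designed for the particular $P$, provided it remains valid for all laws. We have not optimized the exponents 8 and 15, which are far too large for numerical use. Theorem 2 does not involve them.

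## 6 Scaling to Large Networks

Suppose each of $K$ users has $k$ private replicas, and each server fails during an episode with probability $\epsilon$. Let $f$ be the fraction of users who lose all their replicas, so that $V(P)=\epsilon^k$.

Take $Q$ with $\mathrm{KL}(P\|Q)\le\varrho$ and failure probabilities $q_j$. The numbers $h_j=(\sqrt{q_j}-\sqrt\epsilon)^2$ sum to at most $\varrho$, and $q_j\le4\max(\epsilon,h_j)$. Multiplying over each user's servers and averaging gives
$$W(P,\varrho)\le4^k\big(\epsilon^k+\varrho^k/K\big).$$
Fix $k,\eta,\alpha$ and take $\delta=\epsilon^k$. By (2), EMBER certifies a cost of $O(\epsilon^k)$ once $n$ exceeds a constant times
$$L^8\Big(1+\frac1{\epsilon K^{1/k}}\Big).$$
For large $K$, most servers have not failed even once in such a log. A separate confidence limit for each of these servers is of order at least $1/n$. Multiplying these limits certifies only about $n^{-k}$.

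## 7 Conclusion

A twin built from logs can be made safe with a likelihood budget that does not grow with the network. At high confidence, the resulting certificate is essentially the best that the log permits. The proofs use only independence of the components and boundedness of the cost, so they also cover reliability bounds for arbitrary systems. It remains open to compute the robust cost efficiently for structured networks, and to lower the threshold in Theorem 3.

## Appendix A: Divergences

Write $|\mu|$ for the mass of a measure and $[x]$ for the point mass at $x$. Put
$$d(p,q)=p\ln\frac pq-p+q,\qquad\phi(y)=d(1,y)=y-1-\ln y,$$
and $H^2(A,B)=\sum_\omega(\sqrt{A(\omega)}-\sqrt{B(\omega)})^2$.

The function $d$ is jointly convex and homogeneous, hence subadditive. It satisfies $d(p,q)\ge(\sqrt p-\sqrt q)^2$, so $H^2\le\mathrm{KL}$. Also,
$$\frac{(y-1)^2}{2\max(1,y)}\le\phi(y)\le\frac{(y-1)^2}{2\min(1,y)}.\tag{3}$$
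For a law $A$ and a nonzero measure $\mu$,
$$\mathrm{KL}\big(A\,\|\,\mu/|\mu|\big)=\sum_\omega d(A(\omega),\mu(\omega))-\phi(|\mu|).\tag{4}$$
Let $A=\frac1g\sum_{i\le g}[x_i]$ and $\mu=\frac1g\sum_{i\le g}(y_i[x_i]+\zeta_i)$, with $y_i>0$ and measures $\zeta_i\ge0$. Then (4) and subadditivity give
$$\mathrm{KL}\big(A\,\|\,\mu/|\mu|\big)\le\frac1g\sum_i\big(\phi(y_i)+|\zeta_i|\big).\tag{5}$$

**Lemma 6.** Let $P,\bar P,Q$ be product laws and $0<\eta\le1/4$. Put $A=\mathrm{KL}(\bar P\|Q)$ and $E=\mathrm{KL}(\bar P\|P)$. Let $Q_j^+=\max(Q_j,\eta P_j)/s_j$, where $s_j\in[1,2]$ normalizes. Then
$$\prod_js_j\le e^{8\eta(A+E)},\qquad\mathrm{KL}(P\|Q^+)\le(1+11\eta)A+9E/\eta^2.$$

*Proof.* If $q<\eta p$, then $p\le4(\sqrt p-\sqrt q)^2$. Hence
$$\sum_j(s_j-1)\le4\eta\sum_jH^2(P_j,Q_j)\le8\eta(A+E),$$
which gives the first claim.

Let $\chi(u)=\sqrt{d(u^2,1)}\ge|u-1|$. For $u\ne1$, $|\chi'(u)|=2u|\ln u|/\chi(u)\le2\max(1,u)$. Thus $\chi$ is $2\eta^{-1/2}$-Lipschitz on $[0,\eta^{-1/2}]$, and it increases beyond that interval. For $q'=\max(q,\eta p)$, homogeneity therefore gives
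$$\sqrt{d(p,q')}\le\sqrt{d(\bar p,q')}+2\eta^{-1/2}|\sqrt p-\sqrt{\bar p}|.$$
Since $d(\bar p,q')\le d(\bar p,q)+q'-q$, squaring yields
$$d(p,q')\le(1+\eta)\big(d(\bar p,q)+q'-q\big)+8\eta^{-2}(\sqrt p-\sqrt{\bar p})^2.$$
Sum over traces and components, and apply (4) and the bound on $\sum_j(s_j-1)$. ∎

## Appendix B: Proof of Theorem 2

Let $\mathcal B=\{W(\hat P,\beta/n)+\delta<V(P)\}$, and suppose that $P^n(\mathcal B)>e^{-b}$. All expectations below are under $\nu=P^n(\cdot\mid\mathcal B)$. Set
$$M=2/\eta,\qquad a=\eta^2/2,\qquad\lambda=(1-\eta)a.$$

**Step 1: An unbiased twin.** Reveal the $X_{ji}$ one at a time, finishing each component before starting the next. Let $\nu_{ji}$ be the conditional law of $X_{ji}$ given the past. Define
$$t_{ji}=\frac{P_j(X_{ji})}{\nu_{ji}(X_{ji})},\qquad y_{ji}=\min(t_{ji},M),\qquad\zeta_{ji}=(P_j-M\nu_{ji})_+,$$
$$\mu_j=\frac1n\sum_i\big(y_{ji}[X_{ji}]+\zeta_{ji}\big).$$
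Given the past, each summand has mean $\min(P_j,M\nu_{ji})+\zeta_{ji}=P_j$. So $\mu_j$ has conditional mean $P_j$ given the earlier components, and it does not depend on later ones. Integrating out $j=J,\dots,1$ gives $\mathbb E\bigotimes_j\mu_j=P$.

With $S=\prod_j|\mu_j|$ and $Q=\bigotimes_j\mu_j/|\mu_j|$, we obtain
$$\mathbb ES=1,\qquad\mathbb E[S\,V(Q)]=V(P).\tag{6}$$

Let $\Gamma=\sum_{j,i}(\phi(y_{ji})+|\zeta_{ji}|)$. By (5), $n\,\mathrm{KL}(\hat P\|Q)\le\Gamma$. Moreover,
$$\prod_{j,i}t_{ji}=P^n(X)/\nu(X)=P^n(\mathcal B).\tag{7}$$
In particular $\sum\ln y_{ji}\le0$, so
$$\ln S\le\sum_j(|\mu_j|-1)=\frac1n\Big(\Gamma+\sum_{j,i}\ln y_{ji}\Big)\le\frac\Gamma n.\tag{8}$$

**Step 2: The budget is rarely exceeded.** We claim that for $t>0$ and $y=\min(t,M)$,
$$e^{\lambda\phi(y)}t^a\le1+a(y-1)+a\eta(t-y).\tag{9}$$
For $t\le M$, taking logarithms turns (9) into $\phi(1+a(t-1))\le a\eta\,\phi(t)$. This follows from (3), using $a=\eta/M$ when $t\ge1$ and $a/(1-a)\le\eta$ when $t<1$.

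For $t>M$, let $h$ be the left side of (9) at $t=M$, so $h\le1+a(M-1)\le2$. The left side at $t$ is
$$h(t/M)^a\le h+ha(t-M)/M\le h+a\eta(t-M).$$
This proves (9).

Given the past, $\zeta_{ji}$ is fixed, $y_{ji}$ has mean $1-|\zeta_{ji}|$, and $t_{ji}-y_{ji}$ has mean at most $|\zeta_{ji}|$. By (9),
$$\mathbb E\big[e^{\lambda(\phi(y_{ji})+|\zeta_{ji}|)}t_{ji}^a\mid\text{past}\big]\le e^{\lambda|\zeta_{ji}|}(1-\lambda|\zeta_{ji}|)\le1.$$
Iterating and using (7) gives $\mathbb Ee^{\lambda\Gamma}\le e^{ab}$. Since $1/n\le a\eta$, we have $\lambda-1/n\ge a(1-2\eta)$. Then (8) and (1) give
$$\mathbb E[S\,\mathbf 1\{\Gamma>\beta\}]\le e^{ab-(\lambda-1/n)\beta}\le\delta.$$

**Step 3: The contradiction.** When $\Gamma\le\beta$, we have $V(Q)\le W(\hat P,\beta/n)$. In all cases $V(Q)\le1$. By (6),
$$V(P)\le\mathbb E\big[S\,W(\hat P,\beta/n)\big]+\delta<V(P).$$
The last inequality holds because $\mathbb ES=1$ and $\nu$ is supported on $\mathcal B$. ∎

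## Appendix C: A Variance Bound

A *restriction* $z$ fixes the traces of $|z|$ components. Write $f_z$ for the resulting function of the other components, and $V_z(Q)=\mathbb E_Qf_z$.

The next lemma is a form of global hypercontractivity, proved by the tensorization approach of [14]. Theorem 1.5 of [14] has a factor $r^2$ where we need $r$, so we include a proof.

**Lemma 7.** Let $0\le f\le1$, $q\ge2$ and $r\ge1$. Suppose that $\mu=V(Q)\ge e^{-q}$ and that $V_z(Q)\le r^{|z|}\mu$ for all $z$. Let $\tilde Q_j$ be independent random laws with means $Q_j$, such that
$$\operatorname{Var}(\mathbb E_{\tilde Q_j}u)\le\sigma\operatorname{Var}_{Q_j}u\quad\text{for all }u:\Omega_j\to\mathbb R.$$
If $\sigma\le1/(7q^2r)$, then $\operatorname{Var}V(\tilde Q)\le7e^2q^2r\sigma\mu^2$.

*Proof.* All norms refer to $Q$. Let $E_j$ average over component $j$, and put
$$\Delta_j=I-E_j,\qquad\Delta_S=\prod_{j\in S}\Delta_j,\qquad\mathcal T_\rho=\prod_j(E_j+\rho\Delta_j).$$
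Let $f=\sum_Sf^{=S}$ be the orthogonal Efron–Stein decomposition, on whose terms $\mathcal T_\rho$ acts by $\rho^{|S|}$. Set $\tau=1/(7q^2r)$ and $\mathcal N(h)=\|\mathcal T_{\sqrt\tau}h\|_2$.

The variables $\mathbb E_{\tilde Q}f^{=S}$ are orthogonal. Tensoring the covariance bounds shows that their second moments are at most $\sigma^{|S|}\|f^{=S}\|_2^2$. Hence $\operatorname{Var}V(\tilde Q)\le(\sigma/\tau)\mathcal N(f)^2$. It remains to prove $\mathcal N(f)\le e\mu$.

Let $w$ be a vector in a Hilbert space, and let $\xi$ be a mean-zero random vector. The remainder in the first-order Taylor expansion of $\|w+\xi\|^q$ is at most $\frac{q^2}2(\|w\|+\|\xi\|)^{q-2}\|\xi\|^2$. This is at most $\frac{3q^2}2\|w\|^{q-2}\|\xi\|^2$ if $\|\xi\|\le\|w\|/q$, and at most $(2q)^q\|\xi\|^q$ otherwise. By convexity of $s\mapsto s^{q/2}$,
$$\mathbb E\|w+\xi\|^q\le\big(\|w\|^2+3q\,\mathbb E\|\xi\|^2\big)^{q/2}+(2q)^q\,\mathbb E\|\xi\|^q.\tag{10}$$

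Put $\rho^2=3q\tau^2\le\tau$. For every Hilbert-valued $h$,
$$\|\mathcal T_\tau h\|_q^q\le\sum_S(2q\tau)^{q|S|}\,\mathbb E_{x_S}\big\|\mathcal T_\rho(\Delta_Sh)_{x_S}\big\|_2^q.\tag{11}$$
To see this, induct on the number of components and apply (10) in the first one. For the first term, apply the inductive hypothesis to $E_1h+\rho\Delta_1h$, regarded as taking values in the Hilbert space of square-integrable functions of $x_1$. For the second term, apply it to $(\Delta_1h)_{x_1}$ for each $x_1$.

Now choose $z$ maximizing $r^{-|z|}\mathcal N(f_z)$, and let $h=f_z$. Every further restriction $z'$ satisfies $\mathcal N(h_{z'})\le r^{|z'|}\mathcal N(h)$. Averaging does not increase $\mathcal N$, so expanding $\Delta_S$ gives
$$\big\|\mathcal T_\rho(\Delta_Sh)_{x_S}\big\|_2\le(1+r)^{|S|}\mathcal N(h).$$
Use this on $q-2$ of the $q$ powers in (11). Since $2q\tau(1+r)\le1$ and $\rho^2+4q^2\tau^2\le\tau$,
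$$\|\mathcal T_\tau h\|_q^q\le\mathcal N(h)^{q-2}\sum_A(\rho^2+4q^2\tau^2)^{|A|}\|h^{=A}\|_2^2\le\mathcal N(h)^q.$$
Hölder's inequality and $0\le h\le1$ now give
$$\mathcal N(h)^2=\langle h,\mathcal T_\tau h\rangle\le(\mathbb Eh)^{1-1/q}\mathcal N(h).$$
Therefore $\mathcal N(f)\le r^{-|z|}\mathcal N(h)\le r^{-|z|}(r^{|z|}\mu)^{1-1/q}\le e\mu$. ∎

## Appendix D: Proof of Theorem 3

We use three published facts.

- **(F1)** The expectation of a convex function of a sample sum is no larger without replacement than with replacement [17, Theorem 4].
- **(F2)** If $(G,G')$ is a uniform pair of disjoint $g$-subsets of an $n$-set, with $n\ge2g$, then $\operatorname{Cov}(u(G),u(G'))\le\frac g{n-g}\operatorname{Var}u(G)$ for all $u$. This follows from the spectrum of the Kneser graph [18].
- **(F3)** $\mathrm{KL}(A\|B)\le\big(2+\ln\max_\omega A(\omega)/B(\omega)\big)H^2(A,B)$ [19].

All implied constants are absolute, and $\eta$ is sufficiently small. We prove the following.

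**Claim.** If $v\ge\delta$ and $P^n(W(\hat P,\beta/n)\ge v)\ge\delta$, then
$$W\big(P,(1+O(\eta))\beta/n\big)\ge(1-O(\eta))v.$$

The theorem follows by taking $v$ to be its right-hand side. For large $C$, the conclusion of the Claim is then false.

Set
$$g=\lceil L/\eta^4\rceil,\qquad m=\lfloor n/g\rfloor,\qquad r=\frac{2Ln}{\eta\beta},\qquad\ell=\lceil L^2r/\eta^3\rceil.$$
The hypotheses give $r\ge e$, $g\le\eta n$, and
$$\ell/m=O\big(L^4/(\eta^8\beta)\big)\le\eta/2.\tag{12}$$

**Step 1: Bounded weights.** For each log with $W(\hat P,\beta/n)\ge v$, fix a maximizer $\hat Q$. Let $t_{ji}=\hat Q_j(X_{ji})/\hat P_j(X_{ji})$ and $y_{ji}=\min(t_{ji},1/\eta)$. Write
$$\hat Q_j=\frac1n\sum_iy_{ji}[X_{ji}]+\zeta_j,\qquad c_{ji}=\phi(y_{ji})+|\zeta_j|,$$
where $\zeta_j\ge0$. Then $\sum c_{ji}=n\,\mathrm{KL}(\hat P\|\hat Q)+\sum\ln(t_{ji}/y_{ji})$. For $t>1/\eta\ge6$, we have $\ln(\eta t)\le\eta t/e\le\eta\phi(t)$. Since $\sum\phi(t_{ji})\le\beta$,
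$$\sum_{j,i}c_{ji}\le(1+\eta)\beta.\tag{13}$$

**Step 2: Episodes from disjoint groups.** Independently for each $j$, randomly permute $\{1,\dots,n\}$ and cut out $m$ consecutive groups $G_{j1},\dots,G_{jm}$ of size $g$. Let $\hat P_{ja}$ be the empirical law of the traces in $G_{ja}$. Put
$$\mu_{ja}=\frac1g\sum_{i\in G_{ja}}y_{ji}[X_{ji}]+\zeta_j,\qquad\hat Q_{ja}=\mu_{ja}/|\mu_{ja}|.$$
Given the log and the groups, draw $Y_{ja}\sim\hat Q_{ja}$ independently. We call $a$ the *row* index. By (5),
$$\mathrm{KL}(\hat P_{ja}\|\hat Q_{ja})\le\frac1g\sum_{i\in G_{ja}}c_{ji}.\tag{14}$$

Given $X$, the first row has a product law $Q'$. We show that
$$V(Q')\ge(1-O(\eta))v.\tag{15}$$
Condition on $X$. Since $\mathbb E\mu_{j1}=\hat Q_j$, we have $V(\hat Q)=\mathbb E[f(Y_{\cdot1})\prod_j|\mu_{j1}|]$.

Let $\bar y_j$ and $\sigma_j^2$ be the mean and variance of the list $(y_{ji})_i$. By (3) and (13), $\sum_j\sigma_j^2\le4\beta/(\eta n)\le4/\eta$. Also, $|\mu_{j1}|-1$ is the average of $y_{ji}-\bar y_j$ over the group.

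Take $p=L/\eta$, so that $p/g\le\eta^3$. Fact (F1) and the bound $e^s\le1+s+s^2$ for $s\le1$ give
$$\mathbb E|\mu_{j1}|^p\le\mathbb Ee^{p(|\mu_{j1}|-1)}\le e^{p^2\sigma_j^2/g}.$$
By Hölder's inequality, $v\le V(\hat Q)\le V(Q')^{1-1/p}e^{4\eta^2}$. Since $v\ge e^{-L}$, this proves (15). In particular $V(Q')\ge\delta/2\ge e^{-L}$.

**Step 3: A short block exhibits the cost.** Choose $z(X)$ maximizing $r^{-|z|}V_z(Q')$. Then $V_z(Q')\ge r^{|z|}V(Q')$, so $|z|\le L$. Moreover, $f_z$ satisfies the hypotheses of Lemma 7 under $Q'$, with $q=L$.

There are at most $(D+1)^L\le e^{L^2}$ possible restrictions. So we can fix $z$ such that
$$\mathcal E=\{W(\hat P,\beta/n)\ge v,\ z(X)=z\}$$
has probability at least $e^{-2L^2}$. From now on, $X$ has law $P^n(\cdot\mid\mathcal E)$.

For a set $I$ of $\ell$ rows, let
$$\hat V_I=V_z\Big(\bigotimes_j\frac1\ell\sum_{a\in I}[Y_{ja}]\Big).$$
Given $X$, the factors are independent, with means $Q'_j$. By (F2), they satisfy the variance condition of Lemma 7 with $\sigma=1/\ell+g/(n-g)\le3/\ell$. So $\hat V_I$ has conditional mean $V_z(Q')$ and relative variance $O(\eta^3)$. Chebyshev's inequality and (15) give
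$$\Pr\big(\hat V_I\ge(1-O(\eta))r^{|z|}v\big)\ge1-O(\eta).\tag{16}$$

**Step 4: Some block is nearly independent.** Let the *cell* $Z_{ja}$ consist of the ordered list of traces in $G_{ja}$, together with the output $Y_{ja}$. The law of the array $Z$ is unchanged if rows are permuted separately within each component.

Put $\kappa=1/(nD)$, and define a reference law $R_j$ for one cell as follows. Draw $g$ independent traces from $P_j$. Then draw the output from their empirical law with probability $1-\kappa$, and uniformly from $\Omega_j$ otherwise.

If we remove the conditioning on $\mathcal E$ and generate outputs by this rule, the cells become independent with laws $R_j$. By (F3) and the triangle inequality for $H$, the divergence of $\hat Q_{ja}$ from this rule is at most
$$3L\big(2\,\mathrm{KL}(\hat P_{ja}\|\hat Q_{ja})+4\kappa\big).$$
The chain rule and data processing, with (13) and (14), give
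$$B:=\mathrm{KL}\Big(\mathrm{law}(Z)\,\Big\|\,\bigotimes_jR_j^{\otimes m}\Big)\le2L^2+3L(4\beta/g+4)=O(\eta^4\beta).$$

For $t<m$, let $R_j^t$ be the conditional law of $Z_{jm}$ given the first $t$ rows $Z_{\le t}$. By symmetry, it is also the conditional law of every $Z_{ja}$ with $a>t$. Put
$$\psi(t)=\sum_j\mathbb E\,\mathrm{KL}(R_j^t\|R_j).$$
Divergence from a product law is superadditive, so $(m-t)\psi(t)\le B$. Thus $0\le\psi(t)\le2B/m$ for $t\le\eta m$.

Consider $I=\{t+1,\dots,t+\ell\}$ with $t+\ell\le\eta m$. We claim that
$$\mathbb E\,\mathrm{KL}\Big(\mathrm{law}(Z_I\mid Z_{\le t})\,\Big\|\,\bigotimes_j(R_j^t)^{\otimes\ell}\Big)\le\ell\big(\psi(t+\ell)-\psi(t)\big).\tag{17}$$
Order the cells of $Z_I$. The left side is the sum, over cells $Z_{ja}$, of the mutual information between that cell and the earlier cells of $Z_I$, given $Z_{\le t}$. By symmetry we may replace $Z_{ja}$ in its term by $Z_{jm}$. The term is then at most the mutual information between $Z_{jm}$ and all of $Z_I$, given $Z_{\le t}$. These last quantities sum over $j$ to $\psi(t+\ell)-\psi(t)$, which proves (17).

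The right side of (17) telescopes over $t=0,\ell,2\ell,\dots$. By (12), for some such $t$ it is at most
$$O\Big(\frac{\ell^2B}{\eta m^2}\Big)=O\Big(\frac{L^8}{\eta^{13}\beta}\Big)=O(\eta^2).$$
Fix this $t$. By Pinsker's inequality, (16) still holds if, given $Z_{\le t}$, the cells of $Z_I$ are drawn independently from the laws $R_j^t$.

**Step 5: The conditional law is near $P$.** Under $R_j^t$, let $Q_j$ be the law of the output. Let $\bar P_j$ be the law of a uniformly chosen trace from the list. Given $Z_{\le t}$, these are the conditional means of the averages of $\hat Q_{ja}$ and of $\hat P_{ja}$ over $a>t$. Joint convexity, (13) and (14) give, for every value of $Z_{\le t}$,
$$\mathrm{KL}(\bar P\|Q)\le\frac{(1+\eta)\beta}{(m-t)g}\le(1+O(\eta))\frac\beta n.\tag{18}$$
Superadditivity over the $g$ traces of a cell, together with convexity, gives
$$\mathbb E\,\mathrm{KL}(\bar P\|P)\le\psi(t)/g=O(\eta^4\beta/n).$$
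Call $Z_{\le t}$ *good* if $\mathrm{KL}(\bar P\|P)\le\eta^3\beta/n$. By Markov's inequality, this has probability $1-O(\eta)$.

With independent cells, $\hat V_I$ is nonnegative and has conditional mean $V_z(Q)$. By Step 4, with probability $1-O(\eta)$ the first $t$ rows are good and the event in (16) occurs. Therefore some good value of $Z_{\le t}$ has
$$V_z(Q)\ge(1-O(\eta))r^{|z|}v.$$
Apply Lemma 6 at this value, using (18) and $\beta\le n$. It gives $Q^+$ with
$$\mathrm{KL}(P\|Q^+)\le(1+O(\eta))\beta/n,\qquad V_z(Q^+)\ge(1-O(\eta))r^{|z|}v.$$

Finally, for each component fixed by $z$, replace $Q_j^+$ by $(1-1/r)Q_j^++[z_j]/r$. The divergence from $P$ grows by at most $2|z|/r\le\eta\beta/n$. The new law has cost at least $r^{-|z|}V_z(Q^+)\ge(1-O(\eta))v$. This proves the Claim. ∎

## Appendix E: Proofs of Theorem 4 and Corollary 5

*Proof of Theorem 4.* Fix $\pi$, and let $Q$ attain $w_\pi=W^\pi(P,(1-20\eta)b/n)$. Lemma 6 with $\bar P=P$ gives $Q^+$ with $Q_j^+\ge\eta P_j/2$,
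$$V^\pi(Q^+)\ge e^{-8\eta}w_\pi,\qquad n\,\mathrm{KL}(P\|Q^+)\le(1+11\eta)(1-20\eta)b.$$
By validity, the event $\mathcal A=\{\pi'=\pi,\ U'<e^{-8\eta}w_\pi\}$ has probability at most $e^{-b}$ under $(Q^+)^n$.

Let $s=\eta^2$, and let $u=\ln(Q_j^+/P_j)\ge\ln(\eta/2)$ on the support of $P_j$. Taylor's theorem gives
$$e^{-su}\le1-su+s^2u^2,\qquad u^2\le\frac4\eta(e^u-1-u).$$
Hence $\mathbb E_{P_j}e^{-su}\le1+s(1+4\eta)\mathrm{KL}(P_j\|Q_j^+)$. By Hölder's inequality,
$$P^n(\mathcal A)\le\exp\Big(-\frac s{1+s}\big(b-(1+4\eta)\,n\,\mathrm{KL}(P\|Q^+)\big)\Big)\le e^{-\eta^3b},$$
because $(1+4\eta)(1+11\eta)(1-20\eta)\le1-2\eta$. Sum over $\pi$. ∎

*Proof of Corollary 5.* Put $b_0=\ln(1/\alpha)$. The hypotheses give $b_0\le\beta\le(1+O(\eta))b_0\le n$ and $|\Pi|e^{-\eta^3b_0}\le\delta$. By Theorem 3, the second inequality in (2) holds with probability at least $1-\delta$, at a radius $(1+O(\eta))b_0/n$.

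Let $n'=\lfloor(1-C\eta)n\rfloor$. For $C$ large and $\eta_0$ small, this radius is at most $(1-20\eta)b_0/n'$, and $n'\ge b_0$. Apply Theorem 4 with $n'$ episodes and combine the two bounds. ∎
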